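# Backward Error of Push-Sum with Lost Messages on Large Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Push-sum is a standard algorithm for averaging over a network with one-way communication. When messages are silently lost, it still converges, but to the wrong value. Gerencsér and Hendrickx bounded this error for two nodes and left larger networks open. We frame the problem in terms of backward error, as Hsieh, Yu and Dhillon did for lost writes in parallel coordinate descent. The output exactly solves a problem with perturbed data weights, and we estimate the mean square $R$ of the perturbation.

For $n$ nodes and loss probability $p$, we prove $R=\Theta(pn)$ on the cycle. On the two-dimensional torus, $R=\Theta(n)$ for every fixed $p>0$. On the complete graph, $R\to p/(2-3p)$ for $p<2/3$, and we find the growth exponent for every $p$. No balanced network has a smaller exponent, and all of them have $R=\Theta(n)$ once $p>2\ln2/(1+\ln 2)$. For vertex-transitive networks, we give a necessary and sufficient condition for $R\to0$.

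## 1 Introduction

Given values $x_1,\dots,x_n$ stored at the nodes of a network, we consider the problem of computing
$$\bar x=\arg\min_z\sum_{i=1}^n\|z-x_i\|^2 \tag{1}$$
with one-way messages. Push-sum (Kempe et al., 2003) solves (1) by maintaining a value and a weight at each node. Its correctness rests on an invariant: the total value and the total weight never change. A lost message breaks this invariant.

One line of work restores the invariant using node identifiers and extra memory for each link. Another keeps the algorithm unchanged and asks how wrong its answer is. Gerencsér and Hendrickx (2019) proved that the nodes converge to $\sum_i\tau_ix_i$ for a random probability vector $\tau$. They measured the error by
$$R=E\Big[n\sum_i(\tau_i-1/n)^2\Big]\in[0,n-1]. \tag{2}$$
For i.i.d. inputs of unit variance, the mean square error of the output is $R/n$. So $R=O(1)$ means that the losses cost no more, in order, than the statistical error of $\bar x$. In contrast, $R=\Theta(n)$ means that the network is only as accurate as a constant number of nodes.

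Their bounds on $R$ are for $n=2$, and they describe larger graphs as "currently out of reach". They simulated complete graphs, tori and cycles, and observed that $R/n$ appears constant on long cycles. This leaves a basic question: how does the error depend on the size and shape of the network?

We take our backward-error framing from Hsieh et al. (2015). Their PASSCoDe-Wild algorithm also maintains an invariant that lost updates destroy. They use the condition satisfied at the limit to show that the output exactly solves a perturbed problem. We likewise charge all losses to a perturbation of (1), and then extract the size of that perturbation from its fixed-point equation. Our contributions are as follows.

- We bound $R$ on general networks, at small loss rates, by a resistance parameter $\Gamma$. On vertex-transitive networks, $R\to0$ if and only if $p\Gamma/(1-p)\to0$ (Theorem 2).
- We find the growth exponent of $R$ on the complete graph for every $p$, and show that it is optimal among balanced networks (Theorem 3).
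- We prove the linear growth observed on the cycle, with the sharp dependence on $p$. We show that it also occurs on the two-dimensional torus (Theorem 4).

## 2 Related Work

**Push-Sum with Losses.** Corrected protocols that recover the exact average are analyzed by Vaidya et al. (2011) and Su (2016). Later work on push-sum itself concerns the speed of convergence (Gerencsér and Gerencsér, 2019; Gerencsér and Szemerédi, 2026). To our knowledge, the two-node estimates of Gerencsér and Hendrickx remain the only published bounds on $R$. For linear consensus with packet losses, Frasca and Hendrickx (2013) obtain mean square error $O(1/n)$ without restrictive assumptions on the topology. Our results show that push-sum has no such guarantee.

**Backward Error Analysis.** This technique comes from numerical analysis (Wilkinson, 1961). In Hsieh et al. (2015), lost writes shift the regularizer. In our setting, lost messages reweight the data.

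**Linear Systems and Directed Polymers.** The processes below are finite-graph versions of the potlatch and smoothing processes (Holley and Liggett, 1981). We use several ideas from that area and from directed polymers.

- The link between mass decay and concentration, and the use of Green functions as test functions, appear in Comets et al. (2003), Carmona and Hu (2006), and Nagahata and Yoshida (2009). The last paper's sufficient condition for exponential decay on $\mathbb Z^d$ corresponds to our threshold $p_*$.
- Our coarse graining and our change of measure on the cycle follow Lacoin (2010). Bertin (2009) adapted Lacoin's planar argument to discrete-time linear evolutions.
- Our test for favorable starting points on the torus follows Junk and Lacoin (2024). Finer estimates are known for the standard planar polymer (Berger et al., 2025).
- The moment function $\psi$ and its phases are familiar from mean-field models (Durrett and Liggett, 1983; Derrida and Spohn, 1988; Bouchaud and Mézard, 2000).

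These results do not directly bound $R$, because here time tends to infinity on a finite graph before $n$ grows. Moreover, push-sum remains strongly random even at $p=0$. Lemma 1 is our tool for both difficulties.

## 3 Algorithms

### 3.1 Push-Sum

A network is an irreducible stochastic $n\times n$ matrix $P$ with zero diagonal. It is *balanced* if $P$ is doubly stochastic. It is *transitive* if the permutations preserving $P$ act transitively on the nodes. Transitive networks are balanced, and neither notion requires symmetry. For an undirected graph, $P$ is the simple random walk. **Networks are balanced except in Theorem 2(c).**

> **Algorithm 1: Push-sum with loss probability $p$**
>
> Initialize $(s_i,w_i)=(x_i,1)$ and repeat, with independent randomness:
>
> 1. Pick $i$ uniformly, and pick $j$ with probability $P_{ij}$.
> 2. Replace $(s_i,w_i)$ by $(s_i,w_i)/2$.
> 3. With probability $1-p$, add the new $(s_i,w_i)$ to $(s_j,w_j)$.
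>
> The estimate at node $i$ is $s_i/w_i$.

When $p=0$, all estimates converge to $\bar x$.

### 3.2 Push-Sum with Lost Messages

Let $0<p<1$ and $\beta=p/(1-p)$. Step $k$ multiplies $s$ and $w$ by
$$A_k=\mathrm{Id}-\tfrac12e_ie_i^T+\tfrac{\chi}{2}e_je_i^T,$$
where $\chi\in\{0,1\}$ indicates delivery.

We perform the steps at the times of a Poisson process of rate $n(1+\beta)$, which does not change the output. Deliveries $i\to j$ then occur at rate $P_{ij}$, and losses occur at rate $\beta$ at each node, all independently. If $k$ steps have occurred by time $t$, set
$$Z_t=e^{\beta t/2}A_k\cdots A_1,\qquad M_t=\mathbf 1^TZ_t\mathbf 1 .$$
Thus $M_t$ is the total weight, rescaled to have constant mean.

## 4 Error Analysis

Proofs not given here are in the Appendix. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless a subscript shows a dependence.

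### 4.1 Backward Error Analysis for Push-Sum

We rely on one earlier result (Gerencsér and Hendrickx, 2019, Theorems 3 and 4): *for irreducible $P$ and $p<1$, there is a random probability vector $\tau$, determined by $(A_k)$, such that almost surely every estimate converges to $\hat x=\sum_i\tau_ix_i$.* The next theorem restates this result and their invariance relation (their Theorem 14) in backward form.

**Theorem 1.** *Let $\epsilon=n\tau-\mathbf 1$. Then*
$$\hat x=\arg\min_z\sum_i(1+\epsilon_i)\|z-x_i\|^2,\qquad R=E\|\epsilon\|^2/n .$$
*Moreover, the law of $\tau$ is invariant under $\tau\mapsto A^T\tau/\mathbf 1^TA^T\tau$, where $A$ is an independent copy of $A_1$.*

*Proof.* The first claim follows by differentiation and (2). Taking basis vectors as inputs shows that every normalized row of $A_k\cdots A_1$ tends to $\tau^T$. Likewise, the normalized rows of $A_k\cdots A_2$ tend to $\tau'^T$, where $\tau'$ is a copy of $\tau$ independent of $A_1$. Since $\mathbf 1^TA_1^T\tau'\ge1/2$, we obtain $\tau=A_1^T\tau'/\mathbf 1^TA_1^T\tau'$. ∎

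The perturbation does not depend on the inputs. For example, suppose the nodes average the coefficients of convex quadratic losses $f_i$ in order to solve a ridge regression. They obtain the exact minimizer of $\frac\lambda2\|z\|^2+\frac1n\sum_i(1+\epsilon_i)f_i(z)$, and all our bounds apply to this $\epsilon$.

Theorem 1 moves each update backward onto the data weights. Accordingly, define the *backward process* $u_t\in[0,\infty)^n\setminus\{0\}$ by the jumps
$$u_i\leftarrow\tfrac12(u_i+u_j)\ \text{ at rate }P_{ij},\qquad u_i\leftarrow\tfrac12u_i\ \text{ at rate }\beta,$$
with $\dot u=\beta u/2$ between jumps. Let $\mathcal L$ be its generator, and let $W(u)=\sum_iu_i$. Then $\mathcal Lu=\frac12(P-\mathrm{Id})u$ and $\mathcal LW=0$.

By Theorem 1, the Markov process $\tau_t=u_t/W(u_t)$ is stationary when $u_0$ has the law of $\tau$. Hence
$$E\,\mathcal Lf(\tau)=0\quad\text{for every continuous $f$ that is homogeneous of degree }0. \tag{3}$$
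Dividing by $W$ makes (3) nonlinear. The following lemma lets us compute with the linear process instead.

**Lemma 1.** *Let $Q$ be positive, continuous and homogeneous of degree $\gamma>1$, and put $q=1/(\gamma-1)$. On the simplex $\{W=1\}$,*
$$\mathcal L\big(W^{q+1}/Q^{q}\big)\ge-q\,\mathcal LQ/Q^{q+1}. \tag{4}$$
*Consequently $E[\mathcal LQ(\tau)/Q(\tau)^{q+1}]\ge0$.*

*Proof.* The function $h(x,y)=x^{q+1}/y^q$ is jointly convex, being the perspective of $x^{q+1}$. Every jump therefore satisfies $\Delta h\ge h_x\Delta W+h_y\Delta Q$. Between jumps the chain rule gives equality. So $\mathcal Lh(W,Q)\ge h_x\mathcal LW+h_y\mathcal LQ$, which is (4). Finally, $h(W,Q)$ has degree $q+1-\gamma q=0$, so (3) applies. ∎

For lower bounds we also use that fast decay of the weight forces a large perturbation.

**Lemma 2.** *Let $0<\theta<1$ and $\lambda>0$. If $e^{\lambda t}EM_t^\theta$ is bounded along a sequence $t\to\infty$, then*
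$$1+R\ge\frac{\lambda n}{7\beta\theta}.$$

### 4.2 General Networks

Let $H_t=e^{t(P-\mathrm{Id})/2}$ and $\Pi=\mathrm{Id}-\mathbf 1\mathbf 1^T/n$. For $0<T\le\infty$, define
$$\Gamma_T=\max_i\int_0^\infty e^{-t/T}\|\Pi H_te_i\|^2dt,\qquad\Gamma=\Gamma_\infty .$$
On a transitive undirected graph of degree $k$, the parameter $\Gamma$ is $k/2$ times the mean effective resistance between two independent uniform nodes.

**Theorem 2.**

*(a) If $\beta\Gamma_T\le1/32$, then $R\le32\Gamma_T(\beta+n/T)$. In particular, $R\le32\beta\Gamma$ if $\beta\Gamma\le1/32$.*

*(b) On every transitive network, $R\ge c\min(\beta\Gamma,1)$.*

*(c) Let $P$ be any network, with stationary law $\pi$. Put $\kappa=\pi_{\max}/\pi_{\min}$ and*
$$\Gamma^\pi=\max_i\frac1{\pi_i}\int_0^\infty\sum_k\pi_k\big(H_t(k,i)-\pi_i\big)^2dt.$$
*If $32\kappa^2\beta\Gamma^\pi\le1$, then $R\le32\kappa^4\beta\Gamma^\pi$.*

Thus, along any sequence of transitive networks and loss probabilities, $R\to0$ exactly when $\beta\Gamma\to0$. In that case $R=\Theta(\beta\Gamma)$.

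### 4.3 The Complete Graph and a Universal Lower Bound

Define
$$\psi(\gamma)=2^{1-\gamma}-1+\beta\big(2^{-\gamma}-1+\gamma/2\big),\qquad\gamma_p=\max\{\gamma\in[1,2]:\psi(\gamma)\le0\}.$$
The function $\psi$ is strictly convex, with $\psi(1)=0$, $\psi(2)=(\beta-2)/4$ and $\psi'(1)=\beta(1-\ln2)/2-\ln2$. So $\gamma_p=2$ exactly when $p\le2/3$. Also $\gamma_p=1$ exactly when
$$p\ge p_*:=\frac{2\ln2}{1+\ln2}\approx0.819 .$$

**Theorem 3.** *Fix $p$ and let $n\to\infty$.*

*(a) Uniformly over balanced networks, $1+R\ge n^{2-\gamma_p-o(1)}$. If $p>p_*$, then $1+R\ge c_pn$.*

*(b) On the complete graph, $1+R=n^{2-\gamma_p+o(1)}$. If $p<2/3$, then $R\to p/(2-3p)$.*

### 4.4 Cycles and Tori

**Theorem 4.** *Consider the torus $(\mathbb Z/\ell\mathbb Z)^d$, with $\ell\ge3$ and $n=\ell^d$.*

*(a) For $d=1$ and all $n,p$, we have $cpn\le R\le Cpn$.*

*(b) For $d=2$ and all $n,p$,*
$$ne^{-C/p}\le1+R\le2+Cne^{-c/p}.$$
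*If $p\ln n\le c$, then $R=\Theta(p\ln n)$.*

*(c) For $d\ge3$ and $p\le c_d$, we have $c_dp\le R\le C_dp$ for all $n$.*

## 5 Comparison with Published Experiments

Table 1 collects the results for the three families simulated by Gerencsér and Hendrickx. We ran no new experiments.

**Table 1.** Error for fixed $p$ as $n\to\infty$.

| Network | Loss probability | $R$ |
|---|---|---|
| Complete graph | $p<2/3$ | $p/(2-3p)+o(1)$ |
| Complete graph | $2/3\le p\le p_*$ | $n^{2-\gamma_p+o(1)}$ |
| Complete graph | $p>p_*$ | $\Theta(n)$ |
| Two-dimensional torus | any $p$ | $\Theta(n)$ |
| Cycle | any $p$ | $\Theta(pn)$ |

Theorem 4(a) proves the linear scaling seen in their Figure 6. Their plots for the torus and the complete graph are qualitatively similar. For $p<2/3$, our results show that this resemblance cannot persist as $n$ grows. The two errors differ by only a logarithmic factor while $n\le e^{c/p}$, but eventually one is linear in $n$ and the other stays bounded.

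## 6 Conclusions

We have estimated the backward error of push-sum on large networks from the fixed-point equation of its perturbation. Accuracy at small loss rates is governed by resistance. In dimensions one and two, any fixed loss rate prevents the mean square error from vanishing as the network grows. Above $p_*$, the same holds on every balanced network.

Our model has uniform sending and loss rates. On the cycle we determine $R/n$ up to absolute constants, but we do not prove that it converges. The location of the transition on tori of dimension $d\ge3$ also remains open.

## A Proofs of the Error Bounds

### A.1 Notation and Propositions

Define
$$I=\|u\|^2,\qquad V=\|\Pi u\|^2=I-W^2/n,\qquad N_\gamma=\sum_iu_i^\gamma,$$
$$D_i=\sum_jP_{ij}(u_j-u_i)^2,\qquad D=\sum_iD_i\le2I,\qquad S(u)=\int_0^\infty e^{-t/T}V(H_tu)\,dt .$$
Functions in expectations with no stated argument are evaluated at $\tau$. Thus $EV=R/n$ and $EI=(1+R)/n$.

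Write $S(u)=u^TGu$. The matrix $G$ is positive semidefinite with diagonal at most $\Gamma_T$, so $S\le\Gamma_TW^2$.

Every jump has the form $u\mapsto u+\delta e_i$ with $|\delta|\le\|u\|_\infty/2$. Let $\langle\cdot\rangle$ denote the sum over possible jumps, weighted by their rates. For $f$ homogeneous of degree $\gamma$,
$$\mathcal Lf=\langle\Delta f\rangle+\tfrac{\beta\gamma}2f,\qquad\langle\delta\rangle=-\tfrac\beta2W,\qquad\langle\delta^2\rangle=\tfrac14(D+\beta I). \tag{5}$$
All our processes are bounded on bounded time intervals, so Dynkin's formula applies at bounded stopping times. We also use the following consequence of Bernoulli's inequality:
$$(1+z)^{1+a}\le1+(1+a)z+az^2\qquad(z\ge-1,\ 0\le a\le1). \tag{6}$$

**Proposition 1.** *We have $\mathcal LW^2=(D+\beta I)/4$, $\mathcal LI=(\beta I-D)/4$, and*
$$\mathcal LS=-V+S/T+\tfrac14\sum_iG_{ii}(D_i+\beta u_i^2). \tag{7}$$
*The function $Q_T=W^2+2I+S/\Gamma_T$ satisfies*
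$$W^2\le Q_T\le4W^2,\qquad\mathcal LQ_T\le\beta I-V/\Gamma_T+W^2/T. \tag{8}$$

*Proof.* For a symmetric matrix $B$, expanding each jump gives
$$\mathcal L(u^TBu)=u^TB(P-\mathrm{Id})u+\tfrac14\sum_iB_{ii}(D_i+\beta u_i^2).$$
The first term is the derivative of the form along $H_tu$ at $t=0$. It equals $0$ for $W^2$, $-D/2$ for $I$, and $-V+S/T$ for $S$. To obtain (8), use $G_{ii}\le\Gamma_T$ and $S\le\Gamma_TW^2$. The terms in $D$ cancel. ∎

**Proposition 2.** *We have $\mathcal LN_\gamma\le\psi(\gamma)N_\gamma$ for $0<\gamma\le1$, and $\mathcal LN_\gamma\ge\psi(\gamma)N_\gamma$ for $\gamma\ge1$. On the complete graph, for $1<\gamma\le2$ and $W=1$,*
$$\mathcal LN_\gamma\le\psi(\gamma)N_\gamma+2n^{1-\gamma}.$$

*Proof.* Since $P$ is doubly stochastic,
$$\mathcal LN_\gamma-\psi(\gamma)N_\gamma=2^{-\gamma}\sum_{i,j}P_{ij}\big[(u_i+u_j)^\gamma-u_i^\gamma-u_j^\gamma\big].$$
This gives both signs. For $\gamma\le2$, subadditivity of $x^{\gamma/2}$ bounds the bracket by $2(u_iu_j)^{\gamma/2}$. On the complete graph, the right side is therefore at most $(\sum_iu_i^{\gamma/2})^2/(n-1)\le n^{2-\gamma}/(n-1)$. ∎

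**Proposition 3.** *Let $1<\gamma\le2$, $N=N_\gamma$ and $F=N/W^\gamma$. On the simplex,*
$$|\mathcal LF-\mathcal LN|\le C_p\|u\|_\infty N,\qquad\langle(\Delta F)^2\rangle\le C_pN^2 .$$

*Proof.* Since $|\delta|\le1/2$,
$$\Delta F=\frac{N+\Delta N}{(1+\delta)^\gamma}-N=\Delta N-\gamma N\delta+O\big(|\Delta N||\delta|+N\delta^2\big).$$
By (5), $\langle\Delta N-\gamma N\delta\rangle=\mathcal LN$. A delivery has $|\Delta N|\le u_i^\gamma+u_j^\gamma$, and a loss has $|\Delta N|\le u_i^\gamma$. Hence $|\Delta N|\le N$ and $\langle|\Delta N|\rangle\le(2+\beta)N$. Also $\langle\delta^2\rangle\le C_pI\le C_p\|u\|_\infty$. Both claims follow. ∎

### A.2 Proof of Lemma 2

Take $Q=W^2+2I$. Then $\mathcal LQ=(3\beta I-D)/4$, and $1\le Q\le3$ on the simplex. Lemma 1 gives $ED\le27\beta EI$.

For $\delta\ge-1/2$ we have $\delta-\ln(1+\delta)\le\delta^2$. By (5),
$$g:=-E\,\mathcal L\ln W=E\langle\delta-\ln(1+\delta)\rangle\le\tfrac14E(D+\beta I)\le7\beta(1+R)/n .$$
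Start the backward process with the law of $\tau$. Since $\mathcal L\ln W$ has degree $0$, stationarity gives $E\ln W(u_t)=-gt$.

This process is dominated coordinatewise by the one started at $\mathbf 1$. Reversing the order of the i.i.d. factors shows that the sum of the latter has the law of $M_t$. Jensen's inequality now gives $e^{-\theta gt}\le EM_t^\theta$. Hence $g\ge\lambda/\theta$. ∎

### A.3 Proof of Theorem 2

**Part (a).** Lemma 1 and (8) give $EV/(16\Gamma_T)\le\beta EI+1/T$. Equivalently,
$$R\le16\beta\Gamma_T(1+R)+16n\Gamma_T/T .$$
The claim follows because $16\beta\Gamma_T\le1/2$.

**Part (b).** We first show that, for finite $T$,
$$\beta\Gamma_T\le1\ \text{ and }\ \beta T\le n\quad\Longrightarrow\quad R\ge c\beta\Gamma_T. \tag{9}$$
Under these conditions, (8) and $I=V+W^2/n$ give $\mathcal LQ_T\le2Q_T/T$. Write $W_t=W(u_t)$. From any starting point $v$ in the simplex,
$$E_vW_t^2\le4e^2<B:=30\qquad(t\le T).$$
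By Cauchy–Schwarz, $V(H_tv)=\|E_v[W_t\Pi\tau_t]\|^2\le B\,E_vV(\tau_t)$ for $t\le T$. The function $V(H_tv)$ is nonincreasing in $t$, so
$$S(v)\le2\int_0^TV(H_tv)\,dt\le2B\,E_v\int_0^TV(\tau_t)\,dt. \tag{10}$$

Now start in stationarity, and let $\sigma=T\wedge\inf\{t:W_t\ge2B\}$. A jump increases $W$ by a factor of at most $3/2$, so $W_\sigma\le3B$. The strong Markov property and (10) give
$$ES(u_\sigma)\le18B^3\,E\int_0^{2T}V(\tau_t)\,dt=36B^3TR/n .$$
Similarly, $E\int_0^\sigma V(u_t)\,dt\le4B^2TR/n$.

For $t<T$, optional stopping gives
$$E[W_t;t<\sigma]=1-E[W_\sigma;\sigma\le t]\ge1-\frac{EW_{\sigma\wedge t}^2}{2B}\ge\frac12 .$$
Hence $E[W_t^2;t<\sigma]\ge1/4$. By transitivity $G_{ii}=\Gamma_T$, so (7) implies $\mathcal LS\ge-V+\beta\Gamma_TW^2/(4n)$. Dynkin's formula at $\sigma$ yields
$$(36B^3+4B^2)\frac{TR}n\ge\frac{\beta\Gamma_TT}{16n},$$
which proves (9).

It remains to choose $T$. Let $T_1=n/\beta$. If $\beta\Gamma_{T_1}\ge1$, continuity gives $T\le T_1$ with $\beta\Gamma_T=1$, and (9) gives $R\ge c$.

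Otherwise, apply (9) at $T_1$. Put $f(t)=\|\Pi H_t\|_F^2$. This function is nonincreasing and submultiplicative, and $\Gamma_T=n^{-1}\int_0^\infty e^{-t/T}f(t)\,dt$.

- If $f(T_1)\ge1/2$, then $\Gamma_{T_1}\ge T_1/(4n)=1/(4\beta)$.
- If $f(T_1)<1/2$, then $\Gamma\le\frac2n\int_0^{T_1}f\le2e\,\Gamma_{T_1}$.

In both cases $R\ge c\min(\beta\Gamma,1)$.

**Part (c).** Put $a=n\pi$. For this part only, redefine
$$W=\sum a_iu_i,\quad I=\sum a_iu_i^2,\quad D=\sum a_iD_i,\quad V=\sum a_i(u_i-W/n)^2=I-W^2/n .$$
Define $S$ from this $V$ with $T=\infty$, so that $G_{ii}\le a_i\Gamma^\pi$. We still have $\mathcal LW=0$, so Lemma 1 holds at $u=\tau/W(\tau)$.

The computation in Proposition 1 gives $\mathcal LW^2\le a_{\max}(D+\beta I)/4$, $\mathcal LI=(\beta I-D)/4$ and $\mathcal LS\le-V+\Gamma^\pi(D+\beta I)/4$. Thus $Q=W^2/a_{\max}+2I+S/\Gamma^\pi$ satisfies $\mathcal LQ\le\beta I-V/\Gamma^\pi$. When $W=1$, it also satisfies $1/a_{\max}\le Q\le4/a_{\min}$.

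Lemma 1 gives $EV(u)\le16\kappa^2\beta\Gamma^\pi EI(u)$, and hence $nEV(u)\le32\kappa^2\beta\Gamma^\pi$. Finally, $\sum_iu_i\ge1/a_{\max}$ and $a_{\min}\le1$, so
$$\|\Pi\tau\|^2\le a_{\max}^2\|u-\mathbf 1/n\|^2\le\kappa^2V(u).\qquad∎$$

### A.4 Proof of Theorem 3

**Part (a).** The first claim is trivial if $\gamma_p=2$. Otherwise take $\gamma\in(\gamma_p,2]$ and $N=N_\gamma$, so that $\psi(\gamma)>0$. Equation (3) and Propositions 2 and 3 give, for any $\eta>0$,
$$\psi(\gamma)EN\le C_pE[\|\tau\|_\infty N]\le C_p\eta\,EN+C_p\Pr(\|\tau\|_\infty>\eta).$$
Choose $\eta=\psi(\gamma)/(2C_p)$. The last probability is at most $EI/\eta^2$, and $N\ge n^{1-\gamma}$. Hence $1+R\ge c_{p,\gamma}n^{2-\gamma}$. Let $\gamma\downarrow\gamma_p$.

For $0<\theta<1$ we have $W^\theta\le N_\theta$. Starting the backward process at $\mathbf 1$, Proposition 2 gives $EM_t^\theta\le ne^{\psi(\theta)t}$. By Lemma 2,
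$$\psi(\theta)<0\quad\Longrightarrow\quad1+R\ge\frac{|\psi(\theta)|}{7\beta\theta}\,n. \tag{11}$$
If $p>p_*$, then $\psi'(1)>0$, so such a $\theta$ exists.

**Part (b): the exponent.** If $\gamma_p=1$, use $1+R\le n$. Otherwise take $\gamma\in(1,2]$ with $\psi(\gamma)<0$. On the simplex, (5) and (6) give
$$\mathcal LW^\gamma\le\langle\delta^2\rangle\le(2+\beta)N_\gamma/4 .$$
Let $Q=W^\gamma+KN_\gamma$ with $K=(6+\beta)/(4|\psi(\gamma)|)$. By Proposition 2,
$$\mathcal LQ\le-N_\gamma+2Kn^{1-\gamma},\qquad1\le Q\le1+K. \tag{12}$$
Lemma 1 yields $EI\le EN_\gamma\le C_{p,\gamma}n^{1-\gamma}$. Let $\gamma\uparrow\gamma_p$ and combine with part (a).

**Part (b): the limit.** Suppose $p<2/3$. Then $\gamma=2$ is allowed in (12), so $R\le C_p$. Put $\varphi=1-W^2/Q$.

On the simplex, $\varphi=KI/(1+KI)$ is a Lipschitz function of $I$ and is comparable to $I$, with constants depending only on $p$. By (4), (12) and Proposition 3,
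$$\mathcal L\varphi\le-c_p\varphi+C_p/n,\qquad\langle(\Delta\varphi)^2\rangle\le C_p\varphi^2 .$$
For a sufficiently small $a=a(p)\in(0,1/2]$, inequality (6) gives
$$\mathcal L\varphi^{1+a}\le(1+a)\varphi^a\mathcal L\varphi+aC_p\varphi^{1+a}\le-\tfrac12c_p\varphi^{1+a}+C_p\varphi^a/n .$$
By (3) and Jensen's inequality, $E\varphi^{1+a}\le C_p(E\varphi)^a/n\le C_pn^{-1-a}$. In particular, $EI^{3/2}=o(1/n)$.

Now apply (3) to $I/W^2$. Propositions 1 and 3, with $\|\tau\|_\infty\le I^{1/2}$, give $E(\beta I-D)=o(1/n)$. On the complete graph $D=2nV/(n-1)$, so
$$\beta(1+R)-\frac{2n}{n-1}R=o(1).$$
Hence $R\to\beta/(2-\beta)=p/(2-3p)$. ∎

### A.5 Proof of Theorem 4

**Step 1: consequences of Theorem 2.** The eigenvalues of $\mathrm{Id}-P$ are
$$\lambda_\xi=\frac1d\sum_{a=1}^d\big(1-\cos(2\pi\xi_a/\ell)\big)=\Theta_d(|\xi|^2/\ell^2),\qquad\xi\in\mathbb Z^d\cap(-\ell/2,\ell/2]^d .$$
Therefore
$$\|\Pi H_te_i\|^2=\frac1n\sum_{\xi\ne0}e^{-t\lambda_\xi}\le\min(1,C_dt^{-d/2}),\qquad\Gamma=\frac1n\sum_{\xi\neq0}\lambda_\xi^{-1}.$$
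So $\Gamma$ has order $n$, $\ln n$ and $1$ for $d=1$, $d=2$ and $d\ge3$, respectively. Theorem 2 now gives (c) and the last claim of (b).

For $d=1$, we have $\Gamma_T\le\min(Cn,C\sqrt T)$. Theorem 2(a) with $T=c/\beta^2$ gives $R\le C\beta n$. Together with $R\le n$, this gives $R\le Cpn$.

For $d=2$, we have $\Gamma_T\le C\ln(2+T)$. For small $\beta$, the choice $T=e^{c/\beta}$ gives $R\le1+ne^{-c/\beta}/\beta$. This implies the upper bound in (b), which is trivial for the remaining $\beta$.

It remains to prove
$$1+R\ge cpn\quad(d=1),\qquad\qquad1+R\ge ne^{-C/p}\quad(d=2). \tag{13}$$
For $d=1$, (13) and the bound $R\ge c\min(pn,1)$ from Theorem 2(b) then give $R\ge cpn$.

If $\beta\ge20$, then $\psi(1/2)\le-\beta/50$, so (11) gives $1+R\ge n/175$. We may therefore assume $\beta\le20$.

**Step 2: reduction to one time block.** Let $d\le2$, $T\ge1$ and $r=\lceil\sqrt T\rceil$. Cut each coordinate circle into arcs of between $r$ and $2r$ nodes, using a single arc if $\ell<2r$. Call the products of arcs *cells*.

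The matrix $EZ_t=H_t$ is the transition kernel of a simple random walk of rate $1/2$. Each lifted coordinate displacement $X_t$ satisfies $Ee^{\pm X_T/r}\le2$. By Doob's inequality,
$$\Pr(\text{the walk moves sup-distance at least }jr\text{ by time }T)\le8e^{-j}. \tag{14}$$
By dominated convergence, we can fix an absolute integer $k\ge1$ such that $\eta=4e^{-k/2}$ satisfies
$$\eta+\sum_{j\ge0}8(j+1)\min\big(\eta,\sqrt8e^{-j/2}\big)\le\tfrac12 .$$

Suppose that every probability vector $\mu$ supported in one cell satisfies
$$E\sqrt Y\le\eta,\qquad\text{where }Y=\mathbf 1^TZ_T\mu. \tag{15}$$
Put $\Phi(w)=\sum_{\mathcal C}\sqrt{w(\mathcal C)}$, summing over cells. At most $8(j+1)$ cells lie at cell distance $j+1$ from a given cell. By (14) and Jensen's inequality, each contributes at most $\sqrt8e^{-j/2}$ to $E\Phi(Z_T\mu)$. By (15), each also contributes at most $\eta$. Hence $E\Phi(Z_T\mu)\le1/2$.

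Splitting any $w\ge0$ among the cells gives $E\Phi(Z_Tw)\le\Phi(w)/2$. Iterating over independent time blocks gives $E\sqrt{M_{jT}}\le n2^{-j}$. Lemma 2 with $\theta=1/2$ then shows that (15) implies
$$1+R\ge\frac n{6\beta T}. \tag{16}$$

To verify (15), let $\Lambda$ be the set of nodes within distance $kr$ of the cell supporting $\mu$. Then $|\Lambda|\le(8k\sqrt T)^d$. A walk started from $\mu$ leaves $\Lambda$ by time $T$ with probability at most $8e^{-k}$.

**Step 3: the cycle.** Take $\sqrt T=128k^2/\beta$. Let $Y'$ be the value of $Y$ when all mass sent outside $\Lambda$ is deleted. By linearity, the mean mass follows the walk killed on leaving $\Lambda$. So $E(Y-Y')\le8e^{-k}$.

Let $X$ count the losses in $\Lambda\times[0,T]$, and put $z=1+1/(4|\Lambda|)$. The variable $X$ is Poisson with mean $\beta|\Lambda|T$. Tilting the probability law by $z^X/Ez^X$ changes the loss rate in $\Lambda$ to $z\beta$. Under the tilted law, $Y'$ has mean at most $e^{-(z-1)\beta T/2}$. Cauchy–Schwarz gives
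$$\big(E\sqrt{Y'}\big)^2\le Ez^{-X}\,E[z^XY']\le\exp\Big(\beta T\Big[|\Lambda|\frac{(z-1)^2}z-\frac{z-1}2\Big]\Big)\le e^{-\beta T/(16|\Lambda|)}\le e^{-k}.$$
Thus $E\sqrt Y\le(1+\sqrt8)e^{-k/2}\le\eta$. By (16), $1+R\ge c\beta n\ge cpn$.

**Step 4: large fluctuations in dimension two.** Let $T_0=e^{C_0/\beta}$ and
$$J=\int_0^\infty e^{-t/T_0}H_{2t}\,dt,\qquad U(w)=w^TJw .$$
The matrix $J$ is positive definite. Its entries lie in $[0,J_0]$, where $J_0$ is its common diagonal entry. Also $J(P-\mathrm{Id})=J/T_0-\mathrm{Id}$.

Return probabilities on the torus dominate those on $\mathbb Z^2$, which are at least $c/(1+t)$. Hence $J_0\ge c\ln T_0$. A large absolute $C_0$ ensures $\beta J_0\ge8$. Since $\beta\le20$, it also makes $T_0$ larger than any absolute constant needed below.

Consider the forward process $w_t=Z_te_x$ and the convex function $f=U^{3/4}$. The first-order terms in the drift of $f(w_t)$ sum to
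$$\nabla f^T\,\tfrac12(P-\mathrm{Id})w=\tfrac34U^{-1/4}\big(U/T_0-\|w\|^2\big).$$
By convexity, deliveries have nonnegative Taylor remainders.

A loss at $i$ has increment $h=-w_ie_i/2$. The second derivative of $f$ in direction $h$ is at least $\frac34U^{-1/4}U(h)$. Moreover, $U$ does not increase along the segment from $w$ to $w+h$, because $J$ has nonnegative entries. The remainder is therefore at least $\frac3{32}U(w)^{-1/4}J_0w_i^2$. So the drift of $f(w_t)$ is at least
$$\tfrac34U^{-1/4}\big(U/T_0+(\beta J_0/8-1)\|w\|^2\big)\ge\frac{3f}{4T_0}.$$
Thus $e^{-3t/(4T_0)}f(w_t)$ is a submartingale.

The mass $y_t=\mathbf 1^Tw_t$ is a martingale with no upward jumps, and $U(w_t)\le J_0y_t^2$. Put $b=T_0^3$ and $s=4T_0\ln b$. Let $\sigma$ be the first time that $y_t=b$, and let $\rho=\Pr(\sigma\le s)$, which does not depend on $x$. Stopping the submartingale at $\sigma\wedge s$ and dividing by $J_0^{3/4}$ gives
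$$1\le b^{3/2}\big(\rho+e^{-3s/(4T_0)}\big)=b^{3/2}\rho+b^{-3/2}.$$
Together with optional stopping for $y_t$, this yields
$$\rho\ge\tfrac12b^{-3/2},\qquad E[y_s;\sigma\le s]=b\rho\le1. \tag{17}$$

**Step 5: the two-dimensional torus.** Take $m=\lceil k/(b\rho)\rceil\le2k/(b\rho)$ and $T=ms$. By (17), $T\le4kb^{1/2}s\le T_0^3$.

Let $\mathcal E_{l,x}$ be the event that a unit mass placed at $x$ at time $ls$ reaches rescaled total mass $b$ within time $s$. Let $\mathcal E$ be the union of these events over $0\le l<m$ and $x\in\Lambda$. Then
$$\Pr(\mathcal E)\le m|\Lambda|\rho\le64k^2m^2s\rho\le\frac{256k^4s}{b^2\rho}\le\frac{512k^4s}{\sqrt b}\le e^{-k},$$
because $s/\sqrt b=12\,T_0^{-1/2}\ln T_0$.

Write $Z_T=Z^{(m-1)}\cdots Z^{(0)}$, with one independent factor for each interval of length $s$. Then
$$Y=\sum_{x_0,\dots,x_m}\mu(x_0)\prod_{l<m}Z^{(l)}(x_{l+1},x_l).$$
Sequences that leave $\Lambda$ contribute at most $8e^{-k}$ in expectation. For all other sequences, use $\mathbf 1_{\mathcal E^c}\le\prod_l\mathbf 1_{\mathcal E_{l,x_l}^c}$. The event $\mathcal E_{l,x}$ depends only on interval $l$, and (17) gives
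$$\sum_{x'}E\big[Z^{(l)}(x',x)\,\mathbf 1_{\mathcal E_{l,x}^c}\big]=1-b\rho .$$
By independence, $E[Y;\mathcal E^c]\le8e^{-k}+(1-b\rho)^m\le9e^{-k}$. Since $EY=1$, Cauchy–Schwarz gives
$$E\sqrt Y\le\sqrt{\Pr(\mathcal E)}+\sqrt{E[Y;\mathcal E^c]}\le4e^{-k/2}=\eta .$$
This is (15). Finally, (16) gives
$$1+R\ge\frac{n}{120\,T_0^3}\ge ne^{-C/\beta}\ge ne^{-C/p},$$
which completes the proof of (13). ∎
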